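# Pairing an Individual with Itself: A Short Proof of the PairNet Risk Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual treatment effect (ITE) estimation asks how an individual's outcome would change under a different treatment. PairNet (Nagalapatti et al., 2024) learns this change from pairs of nearby individuals with opposite treatments. Its main theorem bounds the ITE risk by the Pair loss, an integral probability metric, and a term in the distance between neighbors. We prove this theorem by averaging one pointwise inequality. The ITE loss is the Pair loss of an individual paired with itself, and the Pair loss becomes Lipschitz in the neighbor once the neighbor's own squared error is subtracted. The proof needs no preliminary lemma and gives a slightly sharper bound. We also correct the statement. Its printed hypothesis bounds the mean *squared* neighbor distance by $\delta$, whereas its proof uses the mean distance. Read literally, the theorem holds for $\delta\ge 1$ and fails for every $\delta<1$.

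## 1 Introduction

An observational dataset records each individual under a single treatment, so the error of a predicted treatment effect cannot be measured directly. Nagalapatti et al. (2024) instead train on the difference between the outcomes of two similar individuals who were treated differently. Their Theorem 5.9 justifies this Pair loss by bounding the ITE risk in terms of it.

The original proof, which is the only one we know of, has two stages. It first derives an exact formula for the difference of the two risks, using auxiliary functions that measure residual gaps. It then estimates the four integrals in that formula. We compare the two losses on a single pair, where the Lipschitz hypothesis applies immediately, and take one expectation at the end.

Our contributions are:

1. We give a one-paragraph proof of the bound with the original constants (Theorem 5.5, Appendix A.1). It replaces the root mean squared factual error by the mean absolute error, and it covers learned representations without a change of variables.
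2. We determine exactly when the printed form of the theorem holds, and show that the corrected form is attained (Proposition 5.6).
3. We give a short proof of a precise version of the accompanying consistency claim (Lemma 5.7).

## 2 Problem Statement

We work with potential outcomes. An individual has covariates $X\in\mathcal X\subseteq\mathbb R^d$, a treatment $T\in\{0,1\}$, and outcomes $Y(0),Y(1)$. Let $u_t=P(T=t)$ and let $p_t$ be the law of $X$ given $T=t$, so that $X$ has law $p=u_0p_0+u_1p_1$. A model $\hat\mu_t$ estimates $\mu_t^*(x)=\mathbb E[Y(t)\mid X=x]$ with *residual*
$$r_t=\hat\mu_t-\mu^*_t .$$
Its error in predicting the effect at $x$ is $r_1(x)-r_0(x)$.

**Assumptions.** The usual identifiability conditions are (A1) overlap, $0<P(T=1\mid X=x)<1$; (A2) the observed outcome is $Y(T)$; and (A3) unconfoundedness given $X$. They connect the residuals to observable data. The proof of the risk bound does not otherwise use them.

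**Challenge.** The effect error involves both residuals at the same point, while an observed pair supplies them at two different points. We must bound the cost of moving one point onto the other.

## 3 Related Work

We group earlier guarantees by whether they use pairs.

### 3.1 Bounds with pairs

**Pair loss.** The theorem and its setting are due to Nagalapatti et al. (2024). So is the split of the error into a distribution-shift term and a cross term, which is their Lemma 5.6. We reach the same split pointwise and do not invoke that lemma.

**Matching for assessment.** Gao et al. (2020, Proposition 1) bound a matched-pair validation error above and below in terms of an oracle error and the mismatch within pairs. Inequality (5) below is the analogue of their bound for the Pair loss. Liu et al. (2026) use matched outcome differences to test the fit of an effect estimate. Our consistency proof also uses the classical nearest-neighbor argument of Cover and Hart (1967).

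### 3.2 Bounds without pairs

Shalit et al. (2017) bound the ITE risk by factual errors and an integral probability metric (IPM) between $p_0$ and $p_1$. Like the PairNet analysis, we borrow their device of placing the rescaled squared error in the IPM's test class. Averaging a Lipschitz inequality over a coupling is also standard: it is the easy direction of Kantorovich–Rubinstein duality (Villani, 2009).

## 4 The Pair Loss

Take an observation $(x,t,y)$ and a neighbor $(x',1-t,y')$. PairNet penalizes the squared error of $\hat\mu_t(x)-\hat\mu_{1-t}(x')$ as a prediction of $y-y'$. The original analysis omits outcome noise, and the penalty is then
$$\ell_t(x,x')=\big(r_t(x)-r_{1-t}(x')\big)^2 .$$

Our proof rests on two observations. First, $\ell_t(x,x)=(r_1(x)-r_0(x))^2$ is the ITE loss at $x$, for either value of $t$. Second,
$$\underbrace{\ell_t(x,x')}_{\text{Pair loss}}-\underbrace{r_{1-t}(x')^2}_{\text{neighbor's factual loss}}=\underbrace{r_t(x)^2-2r_t(x)\,r_{1-t}(x')}_{\text{affine in the neighbor's residual}} .$$
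The right side is Lipschitz in $x'$ whenever $r_{1-t}$ is. Moving $x'$ to $x$ therefore changes it by at most a multiple of the distance moved. The subtracted term depends on one point only, so an IPM controls its average change.

## 5 ITE Risk Bounds for Binary Treatment

**Definition 5.1.** A *neighborhood distribution* is a Markov kernel $q_t(\cdot\mid x)$ on $\mathcal X$. We write $\mathbb E_t$ for expectation when $X\sim p_t$ and $X'\sim q_t(\cdot\mid X)$, and $q_t$ for the resulting law of $X'$.

PairNet takes $q_t(dx'\mid x)\propto e^{-\|\psi(x)-\psi(x')\|}p_{1-t}(dx')$ for an embedding $\psi$. The theorem allows any kernel.

**Definition 5.2.** The *factual error*, *Pair loss* and *ITE risk* are
$$\epsilon_F^t=\mathbb E_t\,r_t(X)^2,\qquad \epsilon_{\rm pair}=\sum_t u_t\,\mathbb E_t\,\ell_t(X,X'),$$
$$\epsilon_{\rm ITE}=\int (r_1-r_0)^2\,dp=\sum_t u_t\,\mathbb E_t\,\ell_t(X,X).$$

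**Definition 5.3.** For distributions $P,Q$ and a class $G$ of functions integrable under both,
$$\mathrm{IPM}_G(P,Q)=\sup_{g\in G}\Big|\int g\,dP-\int g\,dQ\Big| .$$

**Assumption 5.4 (Mean neighbor distance).** For all $x$ and $t$, $\int\|x-x'\|\,q_t(dx'\mid x)\le\delta$.

**Theorem 5.5.** *Suppose Assumption 5.4 holds, each $r_t$ is $K_t$-Lipschitz, and $r_0^2/B,\ r_1^2/B\in G$ for some $B>0$. Then*
$$\epsilon_{\rm ITE}\le\epsilon_{\rm pair}+\sum_t u_t\Big[B\cdot\mathrm{IPM}_G(p_t,q_t)+2K_{1-t}\,\delta\;\mathbb E_t|r_t(X)|\Big],\tag{1}$$
*and in particular*
$$\epsilon_{\rm ITE}\le\epsilon_{\rm pair}+\sum_t u_t\Big[B\cdot\mathrm{IPM}_G(p_t,q_t)+2K_{1-t}\,\delta\sqrt{\epsilon_F^t}\Big].\tag{2}$$

Inequality (2) is Theorem 5.9 of Nagalapatti et al. (2024). Appendix A.1 contains the proof and the extension to learned representations.

Assumption 5.4 is the condition that the original proof uses, and it matches the title of the original Assumption 5.8. The formula printed there, however, is
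$$\int\|x-x'\|^2\,q_t(dx'\mid x)\le\delta .\tag{3}$$
The next result settles that reading too.

**Proposition 5.6 (The printed hypothesis).** *Replace Assumption 5.4 by (3) in Theorem 5.5.*

*(a) Bounds (1) and (2) hold with $\sqrt\delta$ in place of $\delta$. Hence they hold unchanged when $\delta\ge1$.*

*(b) For every $\delta>0$, some instance attains equality in the bounds with $\sqrt\delta$. When $\delta<1$, this instance violates (2).*

The proof is in Appendix A.2.

The original paper goes on to argue consistency by letting the neighborhoods shrink (its Lemma 5.10). The following version makes the conditions explicit. It needs neither strict overlap nor convergence of an IPM.

**Lemma 5.7 (Consistency).** *Assume A1 and $\mathbb E\|X\|^2<\infty$. At stage $m$, pair $(x,t)$ with the nearest of the first $m$ points of an i.i.d. sequence from $p_{1-t}$, breaking ties by index. Almost surely, for every sequence of models whose residuals share a Lipschitz constant $K$, we have $\epsilon_{\rm ITE}\to0$ if and only if $\epsilon_{\rm pair}\to0$.*

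The proof is in Appendix A.3.

### 5.1 Comparison with the existing proof

The original argument expands each of $\epsilon_{\rm ITE}$ and $\epsilon_{\rm pair}$ into six terms, marginalizes, and cancels. It expresses the remainder through two residual-gap functions. It then separates these functions from the residuals by Cauchy–Schwarz and bounds them in a further step.

**Remark.** The underlying cancellation is the same in both proofs. Performing it before integrating removes the expansion of the two risks, the decomposition lemma, the gap functions, and their separate estimate. Each of the three hypotheses is used once. The Cauchy–Schwarz step is absent from the proof of (1), and it reappears only to weaken (1) to the published form (2).

**Remark.** The shorter proof loses nothing. We have $\mathbb E_t|r_t(X)|<\sqrt{\epsilon_F^t}$ unless $|r_t|$ is constant $p_t$-almost everywhere. By Proposition 5.6(b), the constant $2$ cannot be lowered in either bound.

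## 6 Conclusion

The PairNet risk bound is the average of a Lipschitz inequality that compares an observed pair with an individual paired with itself. This gives a short proof and a slightly sharper conclusion. It also shows why $\delta$ must measure a distance rather than a squared distance.

# Appendix

## A Theoretical Analysis

### A.1 Proof of Theorem 5.5

**Proof.** Fix $t$ and $x$, and put $s=1-t$. The function
$$z\mapsto \ell_t(x,z)-r_s(z)^2=r_t(x)^2-2r_t(x)\,r_s(z)$$
is $2K_s|r_t(x)|$-Lipschitz. Comparing its values at $z=x$ and $z=x'$ gives
$$\ell_t(x,x)\le\ell_t(x,x')+\big[r_s(x)^2-r_s(x')^2\big]+2K_s\,|r_t(x)|\,\|x-x'\| .\tag{4}$$
Apply $\mathbb E_t$. The bracket has mean at most $B\cdot\mathrm{IPM}_G(p_t,q_t)$, because $X\sim p_t$, $X'\sim q_t$ and $r_s^2/B\in G$. The last term has mean at most $2K_s\delta\,\mathbb E_t|r_t(X)|$, by conditioning on $X$ and using Assumption 5.4. Multiplying by $u_t$ and summing over $t$ gives (1). Since $\mathbb E_t|r_t(X)|\le\sqrt{\epsilon_F^t}$, (2) follows. ∎

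All these means are finite, since Definition 5.3 makes $r_0^2$ and $r_1^2$ integrable under $p_t$ and $q_t$.

**Remark (Representations).** Let $\phi$ be a measurable map on $\mathcal X$, let $G$ be a class of functions on its target, and suppose $r_t^2=B\,g_t\circ\phi$ with $g_0,g_1\in G$. The bracket in (4) is then $B[g_s(\phi(x))-g_s(\phi(x'))]$. So the same proof gives (1) and (2) with $\mathrm{IPM}_G(p_t^\phi,q_t^\phi)$, where $p_t^\phi,q_t^\phi$ are the laws of $\phi(X),\phi(X')$. Taking $\phi$ invertible and twice differentiable recovers the version in the appendix of Nagalapatti et al. (2024).

### A.2 Proof of Proposition 5.6

**Proof.** (a) By Jensen's inequality, (3) implies Assumption 5.4 with $\sqrt\delta$ in place of $\delta$. Apply Theorem 5.5, and note that $\sqrt\delta\le\delta$ when $\delta\ge1$.

(b) Put $h=\sqrt\delta/2$. Let $X$ be uniform on $\{-h,h\}$, let $T$ be an independent fair coin, and let $Y(0)=Y(1)=0$. Then A1–A3 hold. Take $r_1(x)=x$ and $r_0(x)=-x$, so that $K_t=1$ and $\mathbb E_t|r_t(X)|=\sqrt{\epsilon_F^t}=h$. Take $B=1$ and any $G$ containing the constant $h^2$.

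Pair $x$ with $x'=-x$. Then $\|x-x'\|^2=\delta$, so (3) holds, and $q_t=p_t$, so the IPM terms vanish. Moreover,
$$\epsilon_{\rm pair}=0,\qquad \epsilon_{\rm ITE}=4h^2=\delta .$$
With $\sqrt\delta$ in place of $\delta$, the right sides of (1) and (2) equal $2\sqrt\delta\,h=\delta$, so both are equalities. Without this change, the right side of (2) is $2\delta h=\delta^{3/2}$, which is less than $\delta$ when $\delta<1$. ∎

**Remark.** The failure also occurs with PairNet's own kernel. In the same example with $\psi$ the identity, that kernel picks $-x$ with probability $\theta=1/(1+e^{2h})$ and $x$ otherwise. Again $q_t=p_t$, and (3) now holds with $\delta=4h^2\theta=\epsilon_{\rm ITE}-\epsilon_{\rm pair}$. Bound (2) would give $\delta\le2h\delta$, which is false for $h<1/2$.

Independence of $X$ and $T$ is not essential either. If $G$ consists of the constant $h^2$ alone, the conclusions of (b) hold for any $p_0,p_1$ that charge both points.

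### A.3 Proof of Lemma 5.7

**Proof.** Hold the two sample sequences fixed. Draw a fresh $(X,T)$ and let $X'$ be its neighbor at stage $m$. Then $\sqrt{\epsilon_{\rm ITE}}$ and $\sqrt{\epsilon_{\rm pair}}$ are the $L^2$ norms of $r_T(X)-r_{1-T}(X)$ and $r_T(X)-r_{1-T}(X')$. These variables differ by at most $K\|X-X'\|$, so the triangle inequality gives
$$\big|\sqrt{\epsilon_{\rm ITE}}-\sqrt{\epsilon_{\rm pair}}\big|\le K\Big(\sum_t u_t\,\mathbb E_t\|X-X'\|^2\Big)^{1/2}.\tag{5}$$

The sum does not depend on the model, so it suffices to show that it tends to zero almost surely. Let $Z_1,Z_2,\dots$ be the sequence drawn from $p_{1-t}$. Almost surely it visits every open ball that has rational center, rational radius and positive $p_{1-t}$-mass. Its closure then contains the support of $p_{1-t}$. By A1, $p_0$ and $p_1$ have the same null sets, so this support has $p_t$-measure one. Hence $\min_{j\le m}\|x-Z_j\|^2\to0$ for $p_t$-almost every $x$. These functions are dominated by the $p_t$-integrable function $\|x-Z_1\|^2$, and dominated convergence gives $\mathbb E_t\|X-X'\|^2\to0$. ∎

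## B Limitations

1. Like the original theorem, our bounds concern binary treatments and population losses without outcome noise. They do not control the sampling error of the training objective.
2. Lemma 5.7 concerns nearest-neighbor pairing and uniformly Lipschitz residuals. It does not cover a softmax kernel at fixed temperature, and it does not assert that training drives $\epsilon_{\rm pair}$ to zero.
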